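\documentclass[onecolumn,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Spreading Times in Hierarchical Wilson-Cowan Models\\ and the Small-World Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast a localized stimulus can activate a Wilson-Cowan network on an Abelian group when the group and the kernels may be chosen freely. We consider networks without refractory terms that start at rest and satisfy a contraction condition below the firing threshold. For a stimulus supported in a compact open subgroup, such as a $p$-adic ball, we show that the active region grows at most polynomially, uniformly in the group and the kernels. If the gain, essentially the total synaptic strength divided by the threshold, is less than $m+\frac{1}{m+1}$ for an integer $m\geq1$, the degree of growth is at most $D(m)=\lfloor(m+1)^{2}/4\rfloor$. This exponent is sharp for every $m$. For sufficiently steep logistic firing rates and a strength-to-threshold ratio in $(m,m+\frac{1}{m+1})$, the least time in which one neuron can activate a $p$-adic network of $N=p^{l}$ neurons has order $N^{1/D(m)}$. With radial $p$-adic kernels, the active region never exceeds a fixed multiple of the stimulated ball. In contrast, general connection matrices of bounded strength can activate the network in time $O(\log N)$.
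\end{abstract}

\section{Introduction}

This article is about the time that neural activity needs to cross a hierarchical network.

Z\'{u}\~{n}iga-Galindo and Zambrano-Luna \cite{ZZ} extended the Wilson-Cowan model \cite{WC} to a locally compact Abelian group $\G$. Without refractory terms, the excitatory and inhibitory activities satisfy
\begin{equation}
\begin{aligned}
\tau\partial_{t}E&=-E+S_{E}\left(w_{EE}\ast E-w_{EI}\ast I+h_{E}\right),\\
\tau\partial_{t}I&=-I+S_{I}\left(w_{IE}\ast E-w_{II}\ast I+h_{I}\right),
\end{aligned}
\label{WC}
\end{equation}
where the $w_{AB}$ are integrable kernels, the $S_{A}$ are firing rates, and the $h_{A}$ are stimuli. They expressed the small-world property of the cortex by the condition
\begin{equation}
w_{AB}(x)\geq\varepsilon>0\quad\text{for all }x\in\G\text{ and }A,B\in\{E,I\}.
\label{SW}
\end{equation}
This forces $\G$ to be compact, and it led them to the group $\Z_{p}$ of $p$-adic integers.

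Condition (\ref{SW}) concerns the wiring. Small worlds also have a dynamical signature, studied already by Watts and Strogatz \cite{WS}: a signal started at one of $N$ nodes reaches all of them very quickly, typically in a time of order $\log N$. A neuron has a threshold, so a path in the wiring need not carry a signal. We therefore ask: \emph{with a given total synaptic strength, and with the best choice of group and kernels, how fast can a localized stimulus activate the network (\ref{WC})?} To our knowledge, this question has not been considered.

We assume that the network starts at rest and that activity below the threshold is damped, see hypothesis (H) in Section \ref{Sec2}. The relevant parameter is the gain $g$. For firing rates that vanish below the threshold, it is the total synaptic strength divided by the threshold. We impose no condition on the support, decay, sign or symmetry of the kernels.

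Our main result concerns stimuli supported in a compact open subgroup $U$. If $g<m+\frac{1}{m+1}$, the measure of the region activated up to time $t$ is at most $C(1+t/\tau)^{D(m)}$ times that of $U$, where
\[
D(m)=\left\lfloor\frac{(m+1)^{2}}{4}\right\rfloor=1,2,4,6,9,12,\ldots\quad\text{for }m=1,2,3,\ldots,
\]
and $C$ does not depend on the group or the kernels, see Theorem \ref{ThmUpper}. A polynomial bound with a larger exponent covers the classical model with a stimulus in a Euclidean ball, see Theorem \ref{ThmGeneral}.

The exponent $D(m)$ is attained on $\Z_{p}$, for every $p$, by kernels satisfying (\ref{SW}), see Theorem \ref{ThmLower}. For sufficiently steep logistic firing rates, and a strength-to-threshold ratio in $(m,m+\frac{1}{m+1})$, this determines the optimal activation time up to a constant factor, see Theorem \ref{ThmSharp}. The optimal kernels are not radial. In fact, with radial kernels, the kind used in \cite[Section 5]{ZZ}, the activity stays forever in a ball of measure at most $2^{g}$ times that of the stimulated ball, see Theorem \ref{ThmRadial}. In Section \ref{Sec5} we show that exponential growth becomes possible if one gives up translation invariance, commutativity, or the damping hypothesis.

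The proofs go through a threshold growth process. For a fixed bounded neighborhood in $\Z^{d}$ or $\R^{d}$, such processes are described by their half-space velocities, see \cite{Willson}, \cite{GG}. We borrow this point of view, but those results are not uniform in the neighborhood. The closest uniform result that we know is the diameter bound for circulant networks: with $m$ generators the best diameter has order $N^{1/m}$, see \cite{WoC}. It corresponds to spending the whole synaptic strength on $m$ connections, each of which exceeds the threshold by itself. Here arbitrarily many weak connections may cooperate, and the exponent changes from $m$ to $D(m)$. That thresholds weaken long-range connections is a known principle for complex contagions \cite{CM}, with rigorous results on random small-world graphs, see, e.g., \cite{EGGS}, \cite{EMRS}. Limited spreading in hierarchical networks was observed numerically in \cite{KGH}. Recent $p$-adic work treats pseudo-traveling waves for radial kernels \cite{ZZI}, and stochastic networks near their critical point \cite{Z1}, \cite{Z2}.

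\section{\label{Sec2}Spread of activity in the abstract Wilson-Cowan equations}

In this section, we fix the hypotheses and compare (\ref{WC}) with a growth process for sets.

\subsection{The model and the hypotheses}

Let $\G$ be a second countable, locally compact Abelian group with Haar measure $\mu$. We take $w_{AB}\in L^{1}(\G)$, and Lipschitz functions $S_{E},S_{I}$ with values in $[-1,1]$. The stimuli $h_{A}(x,t)$ are bounded Borel functions that vanish for $x$ outside a compact set $U$. Their amplitude and duration are arbitrary. We always take $E(x,0)=I(x,0)=0$. If $J_{E},J_{I}$ denote the arguments of $S_{E},S_{I}$ in (\ref{WC}), the first equation means
\begin{equation}
E(x,t)=\frac{1}{\tau}\int_{0}^{t}e^{-(t-s)/\tau}S_{E}(J_{E}(x,s))\,ds,
\label{Duhamel}
\end{equation}
and likewise for the second. Picard iteration gives a unique bounded Borel solution, defined for every $x$ and every $t\geq0$; compare \cite[Section 2]{ZZ}. We set
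\[
u=\max\{|E|,|I|\}\leq1,\qquad w=\max\{|w_{EE}|+|w_{EI}|,\ |w_{IE}|+|w_{II}|\}.
\]

\noindent(\textbf{H}). There are constants $\Lambda,\theta>0$ and $\kappa\geq0$ such that
\[
\Vert w\Vert_{1}\leq\Lambda,\qquad\kappa\Lambda<1,\qquad|S_{A}(z)|\leq\kappa|z|\ \text{ for }|z|\leq\theta,\ A\in\{E,I\}.
\]

Under (H), we define the \emph{gain} and the \emph{active region} by
\[
g=\frac{\Lambda}{(1-\kappa\Lambda)\theta},\qquad
\A(t)=\{x\in\G;\ u(x,s)>\kappa\theta\text{ for some }s\in[0,t]\}.
\]

\begin{remark}
(i) If the firing rates vanish on $[-\theta,\theta]$, we may take $\kappa=0$. Then $g=\Lambda/\theta$, and $\A(t)$ consists of all the neurons that have left the rest state.

\noindent(ii) The firing rates and kernels of \cite[Simulation 1]{ZZ} satisfy (H) with $\theta=1$, $\kappa=1/400$ and $\Lambda=210$.
\end{remark}

\subsection{Comparison with threshold growth}

Given a finite positive measure $\omega$ on $\G$, the \emph{threshold growth} from $U$ is
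\begin{equation}
A_{0}=U,\qquad A_{n+1}=A_{n}\cup\{z\in\G;\ \omega(z-A_{n})>1\}.
\label{TG}
\end{equation}

\begin{lemma}
\label{LemComp}Assume (H), and let $g_{1}>g$. Set
\[
W=\sum_{k\geq1}\kappa^{k-1}w^{\ast k},\qquad\theta_{1}=\frac{g\theta}{g_{1}},\qquad\Delta=\frac{\tau(\theta-\theta_{1})}{\Lambda},\qquad d\omega=\frac{W}{\theta_{1}}\,d\mu.
\]
Then $\omega(\G)\leq g_{1}$, and $\A(n\Delta)\subset A_{n}$ for all $n\geq0$.
\end{lemma}

\begin{proof}
The first assertion follows from $\Vert W\Vert_{1}\leq g\theta$. Put $v=w\ast u$, and
\[
R(t)=U\cup\{x;\ v(x,s)>\theta\text{ for some }s\leq t\}.
\]
Fix $t$, and let $\overline{u}(x)$, $\overline{v}(x)$ be the suprema of $u(x,s)$, $v(x,s)$ over $s\leq t$. If $x\notin R(t)$, then $|J_{A}(x,s)|\leq v(x,s)\leq\theta$ for $s\leq t$, and (\ref{Duhamel}) gives $\overline{u}(x)\leq\kappa\overline{v}(x)\leq\kappa\theta$. Hence $\A(t)\subset R(t)$, and $\overline{u}\leq1_{R(t)}+\kappa\overline{v}$ everywhere. It follows that $\overline{v}\leq w\ast1_{R(t)}+\kappa w\ast\overline{v}$. Since $\overline{v}$ is bounded and $\kappa\Lambda<1$, iteration yields
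\[
\overline{v}\leq W\ast1_{R(t)}.
\]

We show by induction that $R(n\Delta)\subset A_{n}$. We have $R(0)=U$. Suppose that the inclusion holds for $n$, and take $t=n\Delta$ and $x\notin A_{n+1}$. Then $x\notin U$, and $\overline{v}(x)\leq\theta_{1}\omega(x-A_{n})\leq\theta_{1}$. For $s\in[t,t+\Delta]$, (\ref{Duhamel}) gives $u(\cdot,s)\leq u(\cdot,t)+\Delta/\tau$, so $v(x,s)\leq\theta_{1}+\Lambda\Delta/\tau=\theta$. Thus $x\notin R(t+\Delta)$.
\end{proof}

\subsection{A first polynomial bound}

For a subset $X$ of a group, $kX$ denotes the $k$-fold sum $X+\cdots+X$.

\begin{theorem}
\label{ThmGeneral}Assume (H), and let $m=\lfloor g\rfloor$. Suppose that $0\in U=-U$, and that $\mu(kU)\leq k^{a}\mu(U)$ for all $k\geq1$. Then
\[
\mu(\A(t))\leq C\,(1+t/\tau)^{m(m+1)/2+am}\,\mu(U)\quad\text{for }t\geq0,
\]
where $C$ depends only on $\Lambda,\theta,\kappa,a$. In particular, this holds when $U$ is a ball in $\R^{a}$.
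\end{theorem}

\begin{proof}
Apply Lemma \ref{LemComp} with $g_{1}=m+1$, and take $n=\lfloor t/\Delta\rfloor+1$. We construct compact symmetric sets $Y_{j}\ni0$, starting from $Y_{0}=\{0\}$. If $A_{k}\subset U+kY_{j}$ for all $k\leq n$, we stop. Otherwise, take the least $k$ for which this fails, and a point $x_{j+1}\in A_{k}$ outside $U+kY_{j}$. The set $x_{j+1}-A_{k-1}$ has mass greater than $1$, and it is disjoint from $Y_{j}$. Both sets are contained in
\[
Y_{j+1}=U+nY_{j}+\{0,\pm x_{j+1}\},
\]
so $\omega(Y_{j+1})>\omega(Y_{j})+1$. The construction therefore stops at some $j\leq m$, and
\[
A_{n}\subset U+nY_{j}=(1+n+\cdots+n^{j})U+\sum_{i=1}^{j}n^{j-i+1}\{0,\pm x_{i}\}.
\]
This set is covered by $3^{m}n^{m(m+1)/2}$ translates of $(n+1)^{m}U$.
\end{proof}

\section{\label{Sec3}Threshold growth on discrete Abelian groups}

In the last proof, each unit of mass was allowed to stretch the active region by a factor $n$ in all directions. We now show that such a stretching costs two units, and that two units suffice.

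In this section $\Gamma$ is a discrete Abelian group, $\omega$ is a summable family of non-negative weights on $\Gamma$, and $A_{n}$ is given by (\ref{TG}) with $A_{0}=\{0\}$. We use the relations
\[
D(1)=1,\qquad D(2)=2,\qquad D(m+2)=D(m)+m+2.
\]

\subsection{Convex progressions}

Let $L$ be a finitely generated Abelian group of rank $d$, and write $\widehat{v}$ for the image of $v\in L$ in $L\otimes\R\cong\R^{d}$. We normalize the volume on $L\otimes\R$ so that the covolume of the lattice $\widehat{L}$ equals the order of the torsion subgroup of $L$.

A \emph{progression} of rank $d$ consists of such a group $L$, a homomorphism $\pi:L\rightarrow\Gamma$, and a compact convex set $K=-K\subset L\otimes\R$ containing $d$ linearly independent vectors of $\widehat{L}$. We refer to it simply as $K$. For $X\subset L\otimes\R$, we set
\[
[X]=\{\pi(v);\ v\in L,\ \widehat{v}\in X\}\subset\Gamma.
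\]
If $\pi(v)=z$, we call $\widehat{v}$ a \emph{position} of $z$. The progression is \emph{$\lambda$-proper} if the only position of $0$ in $\lambda K$ is $0$. To \emph{adjoin} $x\in\Gamma$ means to pass to the group $L\oplus\Z$, the map $(v,k)\mapsto\pi(v)+kx$, and the body $K\times[-1,1]$. This raises the rank by one and doubles the volume.

The next lemma collects standard facts. Part (iii) is the rank reduction used in additive combinatorics, see, e.g., \cite{TV}.

\begin{lemma}
\label{LemProg}Let $K$ be a progression of rank $d$, and let $\lambda\geq1$.

\noindent(i) $\#[K]\leq(d+1)^{d}\vol K$.

\noindent(ii) If $a\in\lambda K$, then $\vol(K+[-1,1]a)\leq(1+d\lambda)\vol K$.

\noindent(iii) There is a quotient $L'$ of $L$ by a subgroup of $\ker\pi$, of some rank $d-r$, such that the image $K'$ of $K$ is a $\lambda$-proper progression and $\vol K'\leq(d\lambda)^{r}\vol K$. If $X'$ is the image of $X\subset L\otimes\R$, then $[X]\subset[X']$.
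\end{lemma}

\begin{proof}
(i) The parallelepiped spanned by $d$ independent lattice vectors of $K$ lies in $dK$ and contains a fundamental domain of $\widehat{L}$. The translates of this domain by the points of $\widehat{L}\cap K$ are disjoint subsets of $(d+1)K$.

(ii) Let $a\neq0$. Write $\vol$ as the product of the length on $\R a$, with unit $a$, and a measure $\vol'$ on the quotient by $\R a$. Let $K'$ be the projection of $K$. The length of the fibers of $K$ is a concave function on $K'$, and it is at least $2/\lambda$ at the origin. Comparison with a cone gives
\begin{equation}
2\vol'K'\leq d\lambda\vol K.
\label{Cone}
\end{equation}
Now use $\vol(K+[-1,1]a)=\vol K+2\vol'K'$.

(iii) If $K$ is not $\lambda$-proper, take $v\in\ker\pi$ with $0\neq\widehat{v}\in\lambda K$, and pass to $L/\Z v$. If $\widehat{v}$ is $k$ times a primitive lattice vector, the order of the torsion subgroup is multiplied by $k$. Hence the normalized volume of the quotient is the measure $\vol'$ attached to $a=\widehat{v}$, and (\ref{Cone}) applies. The image of $K$ is a progression of rank $d-1$. We repeat this step until the progression is $\lambda$-proper. The last assertion is immediate.
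\end{proof}

The following lemma says that a set which never extends far in two opposite directions is close to a segment.

\begin{lemma}
\label{LemLine}Let $K$ be the unit ball of a norm on $\R^{d}$, and let $X\subset\R^{d}$ be finite and non-empty. Suppose that no linear form $\xi$ satisfies both $\max_{X}\xi>\Vert\xi\Vert$ and $\min_{X}\xi<-\Vert\xi\Vert$. Then $X\subset5(K+[-1,1]a)$ for some $a\in X$.
\end{lemma}

\begin{proof}
Let $a\in X$ have maximal norm. We may assume that $\Vert a\Vert>5$. Given $b\in X$, choose linear forms $\xi_{0},\xi_{1}$ of norm at most $1$ with $\xi_{0}(a)=\Vert a\Vert$, $\xi_{1}(a)=0$ and $\xi_{1}(b)=\operatorname{dist}(b,\R a)$. The form $\xi=\xi_{1}-3\xi_{0}/\Vert a\Vert$ has norm less than $2$, and $\xi(a)=-3$. By hypothesis $\xi(b)\leq2$, so $\operatorname{dist}(b,\R a)\leq5$. Thus $b=sa+q$ with $\Vert q\Vert\leq5$, and $|s|\leq(\Vert b\Vert+5)/\Vert a\Vert\leq2$.
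\end{proof}

\subsection{The upper bound}

We fix integers $m,n\geq1$. The symbol $\lesssim$ denotes an inequality up to a factor depending only on $m$. For a progression $K$ of rank $d$, we put $\Phi(K)=n^{d}\vol K$. For $0\leq j\leq m-1$, a \emph{$j$-stage} is a progression $K$ of rank $d\leq j$ together with a set $Y$ such that
\[
0\in Y\subset[K],\qquad\omega(Y)\geq j,\qquad\Phi(K)\lesssim n^{D(j+1)-1}.
\]

Suppose that a $j$-stage is given. For $1\leq t\leq n$ and $z\in A_{t}\smallsetminus A_{t-1}$, the set of connections that activate $z$ is
\[
N(z)=z-A_{t-1},\qquad\text{with }\omega(N(z))>1.
\]
We call $z$ \emph{slow} if $N(z)$ meets $Y$, that is, if $z\in A_{t-1}+Y$. Otherwise we call it \emph{fast}. If there are no fast points, then $A_{n}\subset nY\subset[nK]$, and $\#A_{n}\lesssim\Phi(K)$. In that case the next two lemmas hold, so in their proofs we assume that fast points exist.

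Let $x$ be a fast point activated at the earliest possible time, and let $F=N(x)$. Then $F\subset x-nY$. Adjoining $x$ to $nK$, we obtain a progression $Q$ of rank $d+1$ with
\begin{equation}
Y\subset[n^{-1}Q],\qquad F\subset[Q]\smallsetminus Y,\qquad\omega(F)>1,\qquad\vol Q=2\Phi(K).
\label{Setup}
\end{equation}

\begin{lemma}
\label{LemStep}If $j+2\leq m-1$ and there is a $j$-stage, then either $\#A_{n}\lesssim n^{D(m)}$, or there is a $(j+2)$-stage.
\end{lemma}

\begin{proof}
By Lemma \ref{LemProg}-(iii), we replace $Q$ by a $4n$-proper progression, again called $Q$. The inclusions in (\ref{Setup}) are preserved. Each lost dimension multiplies the volume by $O(n)$, so
\[
\Phi(Q)\lesssim n^{d+1}\Phi(K).
\]
Let $T\leq n$ be the largest time such that the sets $N(z)$, for $z\in A_{T}$ fast, intersect pairwise. If $A_{T}$ contains a fast point, it contains $x$. Thus $N(z)$ meets $Y\cup F$ for every $z\in A_{T}\smallsetminus\{0\}$, and $A_{T}\subset[nQ]$ by induction on the time. By properness, every $z\in A_{T}$ has a unique position $z^{\ast}\in nQ$, and
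\begin{equation}
z_{1}-a_{1}=z_{2}-a_{2}\ \Longrightarrow\ z_{1}^{\ast}-a_{1}^{\ast}=z_{2}^{\ast}-a_{2}^{\ast},\qquad\text{for }z_{i},a_{i}\in A_{T}.
\label{Freiman}
\end{equation}
Similarly, if $z,a\in A_{T}$ and $z-a\in Y$, then $z^{\ast}-a^{\ast}\in n^{-1}Q$.

We check that $X=\{z^{\ast};z\in A_{T}\}$ satisfies the hypothesis of Lemma \ref{LemLine} for the norm with unit ball $Q$. Suppose that $\max_{X}\xi>\Vert\xi\Vert$. At some time $t\leq T$, the maximum of $\xi(z^{\ast})$ over $A_{t}$ increases by more than $\Vert\xi\Vert/n$. A point $z_{1}$ attaining the new maximum cannot be slow, and $\xi(z_{1}^{\ast}-a^{\ast})>0$ whenever $z_{1}-a\in N(z_{1})$. If also $\min_{X}\xi<-\Vert\xi\Vert$, we get a fast point $z_{2}\in A_{T}$ with the opposite inequality. By (\ref{Freiman}), $N(z_{1})$ and $N(z_{2})$ are disjoint, contrary to the choice of $T$.

Lemmas \ref{LemLine} and \ref{LemProg}-(ii) now give a progression $Q_{1}=5(Q+[-1,1]a)$, with $a\in nQ$, such that
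\[
A_{T}\subset[Q_{1}],\qquad\Phi(Q_{1})\lesssim n^{j+2}\Phi(K)\lesssim n^{D(j+3)-2}.
\]
If $T=n$, the first alternative holds, by Lemma \ref{LemProg}-(i). If $T<n$, there are fast points $z_{1},z_{2}\in A_{T+1}$ with $N(z_{1})\cap N(z_{2})=\varnothing$. We distinguish two cases.

If some $N(z_{i})$ is disjoint from $F$, we set $x'=z_{i}$ and $Y'=Y\cup F\cup N(z_{i})$. Note that $N(z_{i})\subset x'-A_{T}$.

Otherwise $z_{1},z_{2}\in A_{T}+F$, so $N(z_{i})\subset A_{T}+F-A_{T}\subset[3Q_{1}]$. We then set $x'=0$ and $Y'=Y\cup N(z_{1})\cup N(z_{2})$.

In both cases the union defining $Y'$ is disjoint, so $\omega(Y')\geq j+2$. Adjoining $x'$ to $3Q_{1}$ gives a progression $K'$ of rank at most $j+2$, with $Y'\subset[K']$ and $\Phi(K')\lesssim n\Phi(Q_{1})\lesssim n^{D(j+3)-1}$.
\end{proof}

For the last unit of mass we use Rado's centerpoint theorem \cite{Rado}: for every finite positive measure $\nu$ on $\R^{k}$, there is a point $c$ such that each closed half-space containing $c$ has measure at least $\nu(\R^{k})/(k+1)$.

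\begin{lemma}
\label{LemLast}If $\omega(\Gamma)\leq m+\frac{1}{m+1}$ and there is an $(m-1)$-stage, then $\#A_{n}\lesssim n^{D(m)}$.
\end{lemma}

\begin{proof}
Take $Q$ as in (\ref{Setup}); its rank is at most $m$. Choose a position $y^{\ast}\in Q$ for each $y\in F$, and let $c$ be a centerpoint of $\nu=\sum_{y\in F}\omega(y)\delta_{y^{\ast}}$. By separation,
\begin{equation}
c\in Z\quad\text{for every compact convex }Z\text{ whose complement has }\nu\text{-mass}<\tfrac{1}{m+1}.
\label{Center}
\end{equation}
In particular $c\in Q$, so $M=Q+[-n,n]c$ satisfies $\vol M\lesssim n\Phi(K)\lesssim n^{D(m)}$. By Lemma \ref{LemProg}-(iii), we make $M$ $4$-proper, which changes this bound only by a constant factor. We keep the same names for the images of $M$, $Q$, $c$, $y^{\ast}$ and $\nu$. Property (\ref{Center}) is preserved, because the preimage of a half-space is a half-space.

Set $X_{t}=\frac{t}{n}Q+[0,t]c\subset M$, for $0\leq t\leq n$. It suffices to prove that $A_{t}\subset[X_{t}]$. This is clear for $t=0$. Assume it for some $t<n$, and let $z\in A_{t+1}\smallsetminus A_{t}$. If $z$ is slow, then $z\in[X_{t}+n^{-1}Q]\subset[X_{t+1}]$. If $z$ is fast, then $F$ and $N(z)$ are both disjoint from $Y$, so
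\[
\omega(F\smallsetminus N(z))\leq\omega(\Gamma)-\omega(Y)-\omega(N(z))<\frac{1}{m+1}.
\]
In particular $F\cap N(z)\neq\varnothing$. Each $y\in F\cap N(z)$ provides a position of $z$ in $y^{\ast}+X_{t}\subset2M$. By properness, all these positions are one point $z^{\ast}$. Hence $z^{\ast}-X_{t}$ contains $y^{\ast}$ for every $y\in F\cap N(z)$, and by (\ref{Center}) it contains $c$. Therefore $z^{\ast}\in X_{t}+c\subset X_{t+1}$.
\end{proof}

\begin{theorem}
\label{ThmDiscrete}For every $m\geq1$ there is a constant $C_{m}$ such that, for every Abelian group $\Gamma$ and all non-negative weights with $\omega(\Gamma)\leq m+\frac{1}{m+1}$,
\[
\#A_{n}\leq C_{m}\,n^{D(m)}\quad\text{for all }n\geq1.
\]
\end{theorem}

\begin{proof}
If $m$ is odd, we start from the $0$-stage $L=0$, $Y=\{0\}$. Let $m$ be even. If $A_{1}=\{0\}$, the process never moves. Otherwise $\omega(x)>1$ for some $x$, and $L=\Z$, $\pi(1)=x$, $K=[-1,1]$, $Y=\{0,x\}$ is a $1$-stage. We apply Lemma \ref{LemStep} until we obtain the bound or reach an $(m-1)$-stage. In the latter case, we apply Lemma \ref{LemLast}.
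\end{proof}

\subsection{The extremal weights}

We fix $\eta\in(0,1]$ and $d\geq1$, and set $\delta=\eta/(40\sqrt{d})$ and $\rho_{0}=d/\delta$. Given integers $s_{1},\ldots,s_{d}\geq8/\eta$, let $\nu$ be the uniform probability measure on $\prod_{i}\{-s_{i},\ldots,s_{i}\}$, and let $|x|=(\sum_{i}x_{i}^{2}/s_{i}^{2})^{1/2}$. Thus $|y|\leq\sqrt{d}$ on the support of $\nu$. The next lemma shows that two active balls together can activate a ball of more than their average radius.

\begin{lemma}
\label{LemCoop}If $\rho_{1},\rho_{2}\geq\rho_{0}$ and $|x|\leq\frac{1}{2}(\rho_{1}+\rho_{2})+\delta$, then
\[
(1+\eta)\bigl(\nu\{y;|x-y|\leq\rho_{1}\}+\nu\{y;|x-y|\leq\rho_{2}\}\bigr)>1.
\]
\end{lemma}

\begin{proof}
For $y$ in the support of $\nu$, the parallelogram law gives
\[
|x-y|+|x+y|\leq2\sqrt{|x|^{2}+d}\leq\rho_{1}+\rho_{2}+3\delta.
\]
So $|x-y|\leq\rho_{1}$, or $|x+y|\leq\rho_{2}$, or $y$ belongs to $\Sigma=\{y;\ \rho_{1}<|x-y|<\rho_{1}+3\delta\}$. Since $\nu$ is symmetric and $(1+\eta)(1-\eta/4)>1$, it suffices to show that $\nu(\Sigma)\leq\eta/4$.

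If $\nu(\Sigma)>0$, then $|x|\geq\rho_{0}-\sqrt{d}\geq2\sqrt{d}$. Choose $i$ with $|x_{i}|/s_{i}\geq|x|/\sqrt{d}$, and fix the other coordinates of $y$. As a function of $y_{i}/s_{i}\in[-1,1]$, the distance $|x-y|$ is monotone, with slope at least
\[
\frac{|x|/\sqrt{d}-1}{|x|+\sqrt{d}}\geq\frac{1}{3\sqrt{d}}
\]
in absolute value. Hence $\nu(\Sigma)\leq(9\delta\sqrt{d}\,s_{i}+1)/(2s_{i}+1)\leq\eta/4$.
\end{proof}

\begin{lemma}
\label{LemBox}For every $m\geq1$ there are positive integers $C$, $n_{0}$, $e_{1},\ldots,e_{m}$, depending only on $m$ and $\eta$, with $\sum_{i}e_{i}=D(m)$ and the following property. For each $n\geq n_{0}$ there are weights on $\Z^{m}$, of total mass $m(1+\eta)$, for which $A_{Cn}$ contains a translate of $\prod_{i}\{-n^{e_{i}},\ldots,n^{e_{i}}\}$.
\end{lemma}

\begin{proof}
For $m=1,2$, give weight $1+\eta$ to each standard basis vector. Then $A_{2mn}\supset\{0,\ldots,2n\}^{m}$. We now assume the assertion for $m=d$, with weights $\omega$ and a box centered at $x_{0}$, and prove it for $d+2$. Set
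\[
b=2\sqrt{d}+2,\qquad q_{0}=\lceil b/\delta\rceil,\qquad f(q)=b\sqrt{q^{2}+q_{0}^{2}}.
\]
Since $f''\leq\delta$, and $f'\geq b/\sqrt{2}$ on $[q_{0},\infty)$, we have
\begin{equation}
\begin{aligned}
f(q+1)+f(q-1)-2f(q)&\leq\delta&&\text{for all }q,\\
f(q)-f(q-1)&\geq\sqrt{d}+1&&\text{for }q\geq q_{0}+1.
\end{aligned}
\label{Profile}
\end{equation}
Put $R=\rho_{0}+f(q_{0}+1)+q_{0}(1+\sqrt{d})$ and $s_{i}=\lfloor n^{e_{i}}/R\rfloor$. For large $n$, $s_{i}\geq\max\{8/\eta,\ n^{e_{i}}/(2R)\}$. On $\Z^{d}\times\Z^{2}$ we take the weights
\[
\omega'=\omega\otimes1_{\{(0,0)\}}+(1+\eta)\,\nu\otimes1_{\{(1,0),(0,1)\}},
\]
of total mass $(d+2)(1+\eta)$. Let $A'_{t}$ be the corresponding growth. For $j,k\geq0$, we say that the layer $(j,k)$ \emph{has radius} $\rho$ if $A'_{Cn+j+k}$ contains all the points $(x,j,k)$ with $|x-x_{0}|\leq\rho$. The layer $(0,0)$ has radius $R$, by the induction hypothesis. There are two rules.

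\begin{itemize}
\item[(a)] If one of the layers $(j-1,k)$, $(j,k-1)$ has radius $\rho$, then $(j,k)$ has radius $\rho-\sqrt{d}$. Indeed, each point of this smaller ball receives the full mass $1+\eta$.
\item[(b)] If these two layers have radii $\rho_{1},\rho_{2}\geq\rho_{0}$, then $(j,k)$ has radius $\frac{1}{2}(\rho_{1}+\rho_{2})+\delta$, by Lemma \ref{LemCoop}.
\end{itemize}

We claim that every layer $(j,k)$ has radius
\[
\rho(j,k)=\rho_{0}+f(q_{0}+1)+\tfrac{\delta}{2}(j+k)-f(j-k).
\]
If $j+k\leq q_{0}$, rule (a) gives the radius $R-q_{0}\sqrt{d}\geq\rho(j,k)$. For $j+k>q_{0}$ we use induction on $j+k$. If $j-k>q_{0}$, then $\rho(j-1,k)\geq\rho(j,k)+\sqrt{d}$ by (\ref{Profile}), and rule (a) applies. The case $k-j>q_{0}$ is symmetric. If $|j-k|\leq q_{0}$, then $j,k\geq1$, and both $\rho(j-1,k)$ and $\rho(j,k-1)$ are at least $\rho_{0}$. By (\ref{Profile}) their average is at least $\rho(j,k)-\delta$, so rule (b) applies. This proves the claim.

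For a large integer $M$, independent of $n$, and all $j,k\in[Mn,(M+2)n]$,
\[
\rho(j,k)\geq\delta Mn-b(2n+q_{0})\geq2\sqrt{d}\,Rn.
\]
A ball of this radius contains the box with half-sides $n^{e_{i}+1}$. So at time $(C+2M+4)n$ we have a box with exponents $e_{1}+1,\ldots,e_{d}+1,1,1$. Their sum is $D(d)+d+2=D(d+2)$.
\end{proof}

\begin{theorem}
\label{ThmCyclic}For $m\geq1$ and $\eta\in(0,1]$ there is a constant $C$ such that every cyclic group $\Z/N\Z$ carries weights of total mass $m(1+\eta)$ with $A_{t}=\Z/N\Z$ for all $t\geq CN^{1/D(m)}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{LemBox} with $n=\max\{n_{0},\lceil N^{1/D(m)}\rceil\}$, and put $\ell_{i}=2n^{e_{i}}+1$. The homomorphism $\Z^{m}\rightarrow\Z$ that sends the $i$-th basis vector to $\ell_{1}\cdots\ell_{i-1}$ maps the box onto $\prod_{i}\ell_{i}\geq N$ consecutive integers. Let $\pi$ be its reduction modulo $N$. The image measure satisfies $(\pi_{\ast}\omega)(\pi z-\pi A)\geq\omega(z-A)$ for all $z$ and $A$. By induction, its threshold growth contains the image of the growth in $\Z^{m}$.
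\end{proof}

\section{\label{Sec4}Spreading times in $p$-adic Wilson-Cowan models}

We now return to (\ref{WC}). As in \cite{ZZ}, the Haar measure of $\Z_{p}$ has total mass $1$, and $G_{l}=\Z_{p}/p^{l}\Z_{p}$ is the cyclic group formed by the $p^{l}$ leaves of a rooted tree. We write $\mathcal{D}^{l}(\Z_{p})$ for the space of functions that are constant on the cosets of $p^{l}\Z_{p}$. A stimulus supported in $p^{l}\Z_{p}$ acts on one neuron of the discretized network.

\subsection{The optimal exponent}

\begin{theorem}
\label{ThmUpper}Assume (H), with $g<m+\frac{1}{m+1}$ for an integer $m\geq1$. If the stimuli are supported in a compact open subgroup $U$ of $\G$, then
\[
\mu(\A(t))\leq C\,(1+t/\tau)^{D(m)}\,\mu(U)\quad\text{for }t\geq0,
\]
where $C$ depends only on $m,\Lambda,\theta,\kappa$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{LemComp} with $g_{1}=m+\frac{1}{m+1}$. The sets $A_{n}$ are unions of cosets of $U$. Their images in $\Gamma=\G/U$ form the threshold growth from $\{0\}$ for the image of $\omega$. We use Theorem \ref{ThmDiscrete} with $n=\lfloor t/\Delta\rfloor+1$.
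\end{proof}

\begin{theorem}
\label{ThmLower}Let $m\geq1$, $\gamma\in[0,\frac{1}{2})$ and $\Lambda,\theta'>0$. Suppose that
\[
S_{E}\geq-\gamma\ \text{ on }\R,\qquad S_{E}\geq1-\gamma\ \text{ on }[\theta',\infty),\qquad(1-\gamma)\Lambda>m(\theta'+\gamma\Lambda).
\]
Then there are $\varepsilon,C>0$ such that, for every prime $p$ and every $l\geq1$, there are kernels $w_{AB}\in\mathcal{D}^{l}(\Z_{p})$ satisfying (\ref{SW}) and $\Vert w\Vert_{1}\leq\Lambda$, and a time-independent stimulus supported in $p^{l}\Z_{p}$, for which
\[
E(x,t)\geq\tfrac{1}{2}\quad\text{for all }x\in\Z_{p}\text{ and all }t\geq C\tau p^{l/D(m)}.
\]
\end{theorem}

\begin{proof}
Choose $\sigma\in(\frac{1}{2},1-\gamma)$ close to $1-\gamma$, and small $\eta,\varepsilon>0$, so that $b=(\theta'+\gamma\Lambda+\varepsilon)/\sigma$ satisfies $bm(1+\eta)+2\varepsilon\leq\Lambda$. Let $\omega$ be the weights on $G_{l}$ given by Theorem \ref{ThmCyclic}. We set
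\[
w_{EE}(x)=\varepsilon+bp^{l}\omega(x\bmod p^{l}),\qquad w_{EI}=w_{IE}=w_{II}=\varepsilon,
\]
together with $h_{E}=b\sigma1_{p^{l}\Z_{p}}$ and $h_{I}=0$. Then $w=w_{EE}+\varepsilon$, so $\Vert w\Vert_{1}\leq\Lambda$.

By (\ref{Duhamel}), $E\geq-\gamma$ and $|I|\leq1$. If $J_{E}(x,t)\geq\theta'$ for all $t\geq t_{0}$, then $E(x,t)\geq1-\gamma-e^{-(t-t_{0})/\tau}$. This is at least $\sigma$ for $t\geq t_{0}+T_{0}$, where $T_{0}=-\tau\log(1-\gamma-\sigma)$.

We view $A_{k}$ as a subset of $\Z_{p}$, and show that $E\geq\sigma$ on $A_{k}$ for $t\geq(k+1)T_{0}$. On $A_{0}$ we always have $J_{E}\geq b\sigma-\gamma\Lambda-\varepsilon=\theta'$. If the assertion holds for $k$ and $x\in A_{k+1}\smallsetminus A_{k}$, then
\[
J_{E}(x,t)\geq b\sigma\,\omega(x-A_{k})-\gamma\Lambda-\varepsilon\geq\theta'\quad\text{for }t\geq(k+1)T_{0}.
\]
This completes the induction, and Theorem \ref{ThmCyclic} gives the result.
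\end{proof}

We combine the two theorems for the logistic firing rates
\begin{equation}
S_{E}(z)=S_{I}(z)=\frac{1}{1+e^{-\beta(z-\theta_{0})}}-\frac{1}{1+e^{\beta\theta_{0}}},\qquad\beta,\theta_{0}>0.
\label{Logistic}
\end{equation}
Let $T_{p,l}$ be the infimum of the times $t$ such that $E(\cdot,t)\geq\frac{1}{2}$ on all of $\Z_{p}$, for some kernels with $\Vert w\Vert_{1}\leq\Lambda$ and some stimuli supported in $p^{l}\Z_{p}$.

\begin{theorem}
\label{ThmSharp}Take the firing rates (\ref{Logistic}), and suppose that $m<\Lambda/\theta_{0}<m+\frac{1}{m+1}$ for an integer $m\geq1$. For every sufficiently large $\beta$, there are $c,C>0$ such that
\[
c\,p^{l/D(m)}\leq1+\frac{T_{p,l}}{\tau}\leq C\,p^{l/D(m)}\quad\text{for all }p\text{ and }l.
\]
The same estimate holds if the kernels are required to satisfy (\ref{SW}) with a sufficiently small $\varepsilon$, independent of $p$ and $l$.
\end{theorem}

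\begin{proof}
Choose $0<\theta<\theta_{0}<\theta'$ with $m<\Lambda/\theta'$ and $\Lambda/\theta<m+\frac{1}{m+1}$. The inequalities on the firing rates in (H) and in Theorem \ref{ThmLower} hold with
\[
\kappa=\beta e^{-\beta(\theta_{0}-\theta)},\qquad\gamma=e^{-\beta\theta_{0}}+e^{-\beta(\theta'-\theta_{0})}.
\]
Both numbers tend to $0$ as $\beta\rightarrow\infty$. For large $\beta$, Theorems \ref{ThmUpper} and \ref{ThmLower} therefore apply, and $\kappa\theta<\frac{1}{2}$. The upper bound follows from Theorem \ref{ThmLower}. If $E(\cdot,t)\geq\frac{1}{2}$ everywhere, then $\A(t)=\Z_{p}$, and Theorem \ref{ThmUpper} gives $1\leq C(1+t/\tau)^{D(m)}p^{-l}$.
\end{proof}

\subsection{Radial kernels}

A kernel is radial if it depends only on $|x|_{p}$. For such kernels, the activity is confined for all time.

\begin{theorem}
\label{ThmRadial}Let $\G=\Z_{p}$ or $\mathbb{Q}_{p}$. Assume (H), and suppose that the four kernels are radial and that the stimuli are supported in a ball $U$. Then there is a ball $B\supset U$, with $\mu(B)\leq2^{\lfloor g\rfloor}\mu(U)$, such that $\A(t)\subset B$ for all $t\geq0$.
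\end{theorem}

\begin{proof}
We may assume that $0\in U$. Apply Lemma \ref{LemComp} with $g_{1}=\lfloor g\rfloor+1$. The function $W$ is radial, since convolution preserves invariance under multiplication by units.

Start with $B=U$. Suppose that $B=p^{k}\Z_{p}$ and that $\omega(z-B)>1$ for some $z\notin B$, say $|z|_{p}=p^{r-k}$ with $r\geq1$. The sphere $|x|_{p}=p^{r-k}$ consists of $q=(p-1)p^{r-1}$ cosets of $B$, all with the same mass. Its mass is thus greater than $q$. We replace $B$ by $p^{k-r}\Z_{p}$, which multiplies its measure by $p^{r}\leq2^{q}$, and repeat.

The spheres used in different steps are disjoint, so the integers $q$ add up to at most $\lfloor g\rfloor$. The process ends with a ball $B$ such that $\mu(B)\leq2^{\lfloor g\rfloor}\mu(U)$ and $\omega(z-B)\leq1$ for every $z\notin B$. This ball contains all the sets $A_{n}$.
\end{proof}

\section{\label{Sec5}Connection matrices and exponential spreading}

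We give three examples showing which hypotheses are responsible for the polynomial bound. In all of them there is no inhibition, and the stimulus is strong and time-independent. In the first two, $S_{E}$ takes values in $[0,1]$, vanishes on $(-\infty,\theta]$, and equals $1$ on $[\theta',\infty)$, and we fix $b>\theta'$. As in the proof of Theorem \ref{ThmLower}, a connection of strength $b$ then transmits activity within a fixed time.

\subsection{A general connection matrix}

In \cite[Section 6]{ZZ}, the term $w_{EE}\ast E$ is replaced by $\int_{\Z_{p}}K(x,y)E(y)\,dy$, where $K$ comes from a connection matrix. Take the de Bruijn-type matrix on $G_{l}$ in which the neuron $j$ excites $2j$ and $2j+1$, each with strength $b$. All its row and column sums equal $2b$. Starting from the neuron $0$, the neurons $0,\ldots,2^{k}-1$ are active after $k$ transmissions. So all $N=p^{l}$ neurons are active at time $O(\tau\log N)$. By Theorem \ref{ThmUpper}, no family of Abelian convolution networks with $N$ neurons, these firing rates and bounded $\Lambda$ can do this from a single neuron.

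\subsection{A non-Abelian group}

Let $\G$ be the compact group of maps $x\mapsto\alpha x+c$, with $\alpha\in\Z_{p}^{\times}$ and $c\in\Z_{p}$, and let $U$ be the kernel of the reduction modulo $p^{l}$. Put $a=2$ if $p$ is odd, and $a=3$ if $p=2$. Let $w_{EE}$ have mass $b$ on each of the $U$-cosets of $x\mapsto ax$ and $x\mapsto ax+1$. The $2^{k}$ words of length $k$ in these two maps are distinct modulo $p^{l}$ as long as $a^{k}\leq p^{l}$. For such $k$, at least $2^{k}$ cosets are active at time $O(\tau k)$. Since $l$ is arbitrary, Theorem \ref{ThmUpper} fails on this group.

\subsection{An unstable rest state}

On $\Z_{p}$, take $U=p^{l}\Z_{p}$, $w_{EE}\equiv\Lambda$ and $S_{E}(z)=\min\{\max\{\kappa z,0\},1\}$, with $\kappa\Lambda>1$. As long as $\kappa\Lambda\overline{E}\leq1$, the mean activity $\overline{E}$ satisfies
\[
\tau\overline{E}'=(\kappa\Lambda-1)\overline{E}+p^{-l}(1-\kappa\Lambda\overline{E}).
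\]
Hence all the firing rates saturate within a time $O(\tau\log N)$, where $N=p^{l}$. The condition $\kappa\Lambda<1$ in (H) cannot be omitted.

\section{Final Discussion}

Compactness of the group allows every pair of neurons to interact. When the synaptic strength is bounded and subthreshold activity is damped, it does not produce the logarithmic spreading times associated with small worlds. Passing from $\R$ to $\Z_{p}$ does not change this, because the polynomial bound holds on all Abelian groups. In the range of Theorem \ref{ThmSharp}, the group $\Z_{p}$ does attain the best Abelian exponent, but only with kernels that are not radial. General connection matrices can be exponentially faster, which gives a dynamical reason for the non-convolution kernels introduced in \cite{ZZ}.

Our estimates describe large networks at fixed gain, and we have not optimized the constants. When the strength-to-threshold ratio lies in $[m+\frac{1}{m+1},m+1]$ and the logistic firing rates are sufficiently steep, Theorems \ref{ThmUpper} and \ref{ThmLower} only place the optimal exponent between $D(m)$ and $D(m+1)$. We have not determined it there. The kernels of Theorem \ref{ThmLower} describe directed connections, and the optimal exponent for symmetric kernels also remains open.

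\end{document}
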